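\documentclass[preprint,aps,amsmath,amssymb]{revtex4-2}
\def\av#1{\langle#1\rangle}
\def\Av#1{\Bigl\langle#1\Bigr\rangle}
\def\Var{\mathop{\rm Var}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}
\def\Es{\mathbb{E}_\sigma}
\def\one{\mathbf{1}}
\def\done{\hfill$\Box$}
\begin{document}
\title{Lower bounds for the level number variance and the gap probability
of real Anderson Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a real symmetric Hamiltonian on $N$ sites with independent random site
energies we prove two lower bounds that assume nothing about localization, and
therefore apply also at a mobility edge. If the site energies have bounded
densities, and an energy window contains on average $\bar n\gg1$ levels with a
mean spacing of order $1/N$, then the level number variance, averaged over the
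subintervals of the window, is at least $c\ln\bar n$. Up to the constant, no
such spectrum is more rigid than the Wigner--Dyson one. If the site energies
are standard Gaussian or Cauchy variables, a gap of width $2s/N$, $s\ge2$,
occurs at any given energy with probability at least
$\exp[-\exp(Cs^4\ln s)]$, uniformly in $N$ and in the hopping. Both bounds fail
in an exactly solvable model with complex long-range hopping.
\end{abstract}
\maketitle

Two laws are expected to govern the energy levels of a disordered sample away
from the Anderson transition. In the insulator the levels form a Poisson
process. In the metal they follow random matrix theory \cite{DM,AS}: the number
of levels in a window that contains $\bar n$ of them on average has a variance
of order $\ln\bar n$, and a gap of $s$ mean spacings has a probability with a
Gaussian tail in $s$.

Aronov, Kravtsov and Lerner \cite{AKL} proposed an intermediate law for the
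mobility edge. They matched the variance $\bar n^{\gamma}$, $0<\gamma<1$, of
Ref.\ \cite{KLAA} to a classical gas with the repulsion $|x|^{-\gamma}$, and
deduced the gap probability $\exp(-As^{2-\gamma})$. For the gas itself this
variance is now a theorem \cite{Bou}. For the Hamiltonian, later theoretical and
numerical work favours a linear variance and an exponential tail
\cite{AM,CKL,ZK,BG}. The gas picture also continues beyond the metallic value
$\gamma=0$, to gases with bounded variance \cite{Pei} and finally to equidistant
levels. One may ask how far in this direction a disordered Hamiltonian can go.

The rigorous results known to us give no answer. The estimates that hold in
every phase \cite{Weg,Min,GV,CGK} limit the accumulation of levels, and are all
compatible with an equidistant spectrum. The local statistics has been
identified under localization \cite{Min,GK}, for mean-field hopping \cite{LSSY},
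and for finite volumes at weak disorder \cite{weak}. None of these settings
includes the mobility edge on $\mathbb{Z}^d$. Equidistant levels do occur for
real operators in one dimension, in the absolutely continuous spectrum of ergodic
Jacobi matrices and at the critical energies of random polymers \cite{clock}.

We show here that for real Hamiltonians with independent site disorder the
family ends at $\gamma=0$. Let
\begin{equation}
\label{H}
H=H_0+{\rm diag}(v_1,\ldots,v_N),
\end{equation}
where $H_0$ is an arbitrary {\em real symmetric} matrix, either fixed or random
and independent of $v$. The site energies $v_x$ are independent and have bounded
densities $p_x$. We choose the unit of energy so that $p_x\le1$. Let $n(E)$ be
the number of eigenvalues $\lambda_j\le E$, let $n(I)$ be their number in an
interval $I$, and let $\av{\cdots}$ be the expectation.

\medskip
{\bf Theorem 1.} {\em For every $0<\nu\le1$ there are $c,n_0>0$, depending only
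on $\nu$, with the following property. If $I$ is a bounded interval and
$\bar n\equiv\av{n(I)}\ge\max(\nu N|I|,n_0)$, then}
\begin{equation}
\label{T1}
\frac1{|I|^2}\int_I\!\int_I\Var\bigl[n(E')-n(E)\bigr]\,dE\,dE'\ \ge\ c\ln\bar n .
\end{equation}

{\bf Theorem 2.} {\em Suppose also that $p_x=\exp(-u_x^2)$, where each
$u_x\ge0$ is Lipschitz on $\mathbb{R}$ with constant $K\ge1$. There is an
absolute constant $C$ such that, for all $N$, all $E$ and all $s\ge2$,}
\begin{equation}
\label{T2}
{\rm Prob}\bigl\{|\lambda_j-E|>s/N\ \mbox{for all }j\bigr\}\ \ge\
\exp\bigl[-K^2\exp(Cs^4\ln s)\bigr].
\end{equation}
\medskip

Theorem 1 requires only a positive density of states in the window. It covers
the box and Gaussian distributions in every dimension, and in particular the
limit $N\to\infty$ at fixed $\bar n$ taken in Ref.\ \cite{AKL}. In that limit it
excludes every statistics with variance $o(\ln\bar n)$. The logarithm is optimal
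for the class (\ref{H}). Indeed, let $H_0$ belong to the Gaussian orthogonal
ensemble (GOE) with spectrum $[-2,2]$, and let $v_x$ be uniform on
$[-\frac12,\frac12]$. The local correlation functions near $E=0$, averaged over a
shrinking energy range, then converge to those of the GOE \cite{LSSY}, whose
variance is $(2/\pi^2)\ln\bar n+O(1)$ \cite{DM}.

Theorem 2 holds with $K=1$ for the standard Gaussian and Cauchy distributions.
Since $H_0$ is arbitrary, it extends to any potential with an independent
component of either kind. If the rescaled levels converge to a stationary,
almost surely nonempty process, it implies that the spacing distribution $P(s)$
of that process has unbounded support.

Both proofs change the potential at a few sites at a time, and we begin with the
standard facts about such changes. For $z=E+i\eta$ with $\eta>0$, put
$G=(H-z)^{-1}$, $\rho_x=\im G_{xx}$ and $m=N^{-1}\sum_x\rho_x$. Throughout,
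$\|\cdot\|$ is the Hilbert--Schmidt norm. By the Schur complement formula,
$G_{xx}=(v_x-a_x-ib_x)^{-1}$, where $a_x$ and $b_x\ge\eta$ are real and do not
depend on $v_x$. We have
\begin{equation}
\label{W}
\rho_x=b_x|G_{xx}|^2\le\frac1{b_x},\qquad \int\rho_x\,dv_x=\pi,\qquad
\sum_y|G_{xy}|^2=\frac{\rho_x}{\eta},\qquad G_{xy}=G_{yx}.
\end{equation}
Replacing $v_x$ by $v_x+d$ changes $G$ into $G'$, where
\begin{equation}
\label{R1}
G'_{yy'}=G_{yy'}-\frac{d\,G_{yx}G_{xy'}}{1+dG_{xx}},\qquad
G'_{xy}=\frac{G_{xy}}{1+dG_{xx}},\qquad
\|G'-G\|^2=\frac{d^2\rho_x\rho'_x}{\eta^2}.
\end{equation}
Here $d^2\rho_x\rho_x'$ is the squared sine of the angle subtended at $a_x+ib_x$
by the two values of the site energy. Since $G'-G$ has rank one, it follows that
$|m'-m|\le1/N\eta$. In $\av{\rho_xm}$ we may therefore, as in Ref.\ \cite{CGK},
bound $m$ by $1/N\eta$ plus its value at an independent copy of $v_x$. This gives
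\begin{equation}
\label{mom}
\av m\le\pi,\qquad\av{\|G\|^2}=\frac{N\av m}{\eta},\qquad
\av{m^2}\le\pi\Bigl(\pi+\frac1{N\eta}\Bigr).
\end{equation}
For $I'=[E-\eta,E+\eta]$ one has $n(I')\le N|I'|m$. Hence
\begin{equation}
\label{cnt}
\av{n(I')}\le\pi N|I'|,\qquad\av{n(I')^2}\le C(N|I'|)^2\quad
\mbox{if }N|I'|\ge1,
\end{equation}
where the first bound holds for every length.

The logarithm in Eq.\ (\ref{T1}) arises because each energy scale above the level
spacing contributes a fixed amount. Let $F(z)=\sum_j\ln(\lambda_j-z)$, with the
principal branch, and define
\begin{equation}
\label{f}
f=F(z_0)-2F(z_1)+F(z_2),\qquad z_l=E+i(1+lM)\eta .
\end{equation}

{\bf Lemma 1.} {\em For every $0<\delta\le1$ there are $M\ge1$ and $c_0>0$,
depending only on $\delta$, such that $N\eta\ge1$ and $\av{m(z_0)}\ge\delta$
imply $\Var f\equiv\av{|f-\av f|^2}\ge c_0$.}
\medskip

We first deduce Theorem 1, with constants $c,C$ that depend only on $\nu$. By
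Eq.\ (\ref{cnt}), $N|I|\ge\bar n/\pi$ is large. Consider the scales
\begin{equation}
\label{sc}
1\le N\eta\le(N|I|)^{1/3}.
\end{equation}
Since $\eta\le|I|$, each level in $I$ contributes at least $\pi/4N$ to
$\int_Im\,dE$. Thus $\int_I\av m\,dE\ge\pi\nu|I|/4$. As $\av m\le\pi$, the set
of $E\in I$ where $\av m\ge\delta\equiv\pi\nu/8$ has measure at least
$\nu|I|/8$. Remove from it the points within $\nu|I|/32$ of the ends of $I$. The
remaining set $I_\eta$ has measure at least $\nu|I|/16$.

Let $\xi(\lambda)=n(\lambda)-\av{n(\lambda)}$, and let $\bar\xi$ be its mean over
$I$. Integration by parts gives
\[
f-\av f=\int\chi_\eta(\lambda-E)\,[\xi(\lambda)-\bar\xi]\,d\lambda,\qquad
\chi_\eta(\lambda-E)=\frac{2M^2\eta^2}{(\lambda-z_0)(\lambda-z_1)(\lambda-z_2)},
\]
where $\bar\xi$ could be subtracted because $\int\chi_\eta=0$. For $E\in I_\eta$
and $\lambda\notin I$, Eq.\ (\ref{cnt}) bounds the root mean square of
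$\xi(\lambda)-\bar\xi$ by $CN|\lambda-E|$. The part of the integral outside $I$
therefore has root mean square at most $CN\eta^2/|I|\le C(N|I|)^{-1/3}$. If $n_0$
is large enough, Lemma 1 yields
\[
\Av{\Bigl|\int_I\chi_\eta(\lambda-E)\,[\xi(\lambda)-\bar\xi]\,d\lambda\Bigr|^2}
\ge\frac{c_0}4,\qquad E\in I_\eta .
\]
Integrate this with $dE\,d\eta/\eta$ over $E\in I_\eta$ and over the range
(\ref{sc}). The Fourier transform of $\chi_\eta$ at frequency $\tau$ vanishes on
one half-line, and has modulus $2\pi e^{-\eta|\tau|}(1-e^{-M\eta|\tau|})^2$ on the
other. The integral of its squared modulus with $d\eta/\eta$ is bounded uniformly
in $\tau$. Plancherel's theorem thus gives
$\av{\int_I(\xi-\bar\xi)^2}\ge c|I|\ln(N|I|)$. The left side of Eq.\ (\ref{T1})
equals $2|I|^{-1}\av{\int_I(\xi-\bar\xi)^2}$, so Theorem 1 follows.\done

\medskip
To prove Lemma 1, we expand $f$ in orthogonal components, as Efron and Stein do
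\cite{ES}, and keep those that involve one or two sites. A pair of sites
contributes roughly $|G_{xy}G_{yx}|^2$, which is the counterpart of the diagram of
Altshuler and Shklovskii \cite{AS}. For real $H$ the sum of $|G_{xy}G_{yx}|$ is
fixed by Eq.\ (\ref{W}). The difficulty is that $G$ varies with $v_x$ on the scale
$b_x$, which may be anything from $\eta$ upwards. We therefore move $v_x$ by a
distance $d$ with density proportional to $d^{-2}$. By Eq.\ (\ref{R1}), this
treats all values of $b_x$ alike. In the five steps below, $G=G(z_0)$ unless
stated otherwise, and $c,C$ depend only on $\delta$.

(i) {\em Good sets.} Put $L=\lceil30/\delta\rceil$ and $\alpha=1/10L^2$. Call a
site $x$ regular if
\begin{equation}
\label{reg}
|v_x-a_x|\le Lb_x\qquad\mbox{and}\qquad
\int_{v_x-\alpha b_x}^{v_x+\alpha b_x}p_x\ \ge\ \frac{\alpha b_x}{L^2}.
\end{equation}
The values of $v_x$ that violate the first condition contribute at most $2/L$ to
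$\int\rho_xp_x\,dv_x$. Divide the other values into $2L/\alpha$ intervals of
length $\alpha b_x$. The second condition can fail only in an interval of
probability less than $\alpha b_x/L^2$. Since $\rho_x\le1/b_x$, these intervals
also contribute at most $2/L$. Hence
$\av{\rho_x\one(x\mbox{ not regular})}\le4/L$.

Call a singleton $\{x\}$ good if $x$ is regular and $b_x\le L\eta$. Call a pair
$\{x,y\}$ good if both sites are regular and
\begin{equation}
\label{gp}
|G_{xy}|^2\le L^2\rho_x\rho_y .
\end{equation}
We claim that good sets carry at least half of
$\av{\sum_{x,y}|G_{xy}|^2}\ge\delta N/\eta$. By Eq.\ (\ref{W}), the terms with an
irregular site contribute at most $8N/L\eta$. The diagonal terms with
$b_x>L\eta$ contribute at most $\pi N/L\eta$.

To treat the pairs that violate Eq.\ (\ref{gp}), vary $v_y$ alone. Then
$G_{xy}=\beta G_{yy}$ and $G_{xx}=\beta_0+\beta^2G_{yy}$, with $\beta,\beta_0$
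fixed. Also $G_{yy}=(i+e^{i\vartheta})/2b_y$, with
$|d\vartheta|=2\rho_y\,dv_y$. So $G_{xx}$ runs over a circle in the closed upper
half-plane, whose diameter $r_{xy}=|G_{xy}|^2/\rho_y$ does not depend on $v_y$.
Measuring $\vartheta$ from the lowest point of this circle, we have
$\rho_x\ge r_{xy}\sin^2(\vartheta/2)$. Thus Eq.\ (\ref{gp}) fails only for
$|\vartheta|<\pi/L$, and this range contributes at most $\pi r_{xy}/L$ to
$\int|G_{xy}|^2dv_y$. Since $\sum_xr_{xy}\le1/\eta$, the total is at most
$\pi N/L\eta$. The claim follows from $8+2\pi<15$.

For a matrix $B$, write $B[X]=B_{xx}$ if $X=\{x\}$, and $B[X]=B_{xy}$ if
$X=\{x,y\}$ with $x<y$. We have shown that for $j=1$ or for $j=2$
\begin{equation}
\label{mass}
\Av{\sum_{|X|=j,\ X\ \rm good}|G[X]|^2}\ge\frac{\delta N}{6\eta}.
\end{equation}
Fix such a $j$. Sums over $X$ now run over sets of $j$ sites.

(ii) {\em Moves.} Let $0<\epsilon<\alpha/8L^2$. Given $v$, choose $v'_x=v_x+d_x$,
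independently for different $x$, with the density
\begin{equation}
\label{mv}
\epsilon\eta\,p_x(v_x')\,d_x^{-2}\,\one(|d_x|>2\epsilon\eta).
\end{equation}
Its total mass is at most one, and with the remaining probability we put
$v_x'=v_x$. The joint law is invariant under the exchange of $v_x$ and $v_x'$ at
any site. For a set $S$ of sites, let $v^S$ equal $v'$ on $S$ and $v$ elsewhere.
Let $\sigma$ be an independent, uniformly random set of sites. Then $v^\sigma$ has
the law of $v$. We write $\Es$ for the average over $\sigma$ alone, and define
\[
D_X^\sigma f=\sum_{Y\subset X}(-1)^{|X\setminus Y|}
f\bigl(v^{(\sigma\setminus X)\cup Y}\bigr).
\]
The Walsh coefficients of $\sigma\mapsto f(v^\sigma)$ are
$2^{-|X|}\Es D_X^\sigma f$. Conditioning on $H_0,v,v'$ and using Bessel's
inequality, we find
\begin{equation}
\label{Bes}
\Var f\ge\frac1{16}\sum_X\av{|\Es D^\sigma_Xf|^2}.
\end{equation}

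The moves change $G$ only slightly. The pair $(v^\sigma,v)$ has the same law as
$(v^\sigma,v^{\sigma'})$, where $\sigma'$ is an independent copy of $\sigma$. The
Poincar\'e inequality on the discrete cube, followed by Eqs.\ (\ref{R1}),
(\ref{mv}) and (\ref{W}), gives
\begin{equation}
\label{stab}
\av{\|G(v^\sigma)-G(v)\|^2}\le\frac12\sum_x\av{\|D^\sigma_{\{x\}}G\|^2}
\le\frac{\pi^2\epsilon N}{2\eta}.
\end{equation}

(iii) {\em Weights.} Call the move at $x$ admissible if
$\alpha b_x/4L^2\le|d_x|\le\alpha b_x$. Since $b_x\ge\eta$, the cutoff in
Eq.\ (\ref{mv}) does not affect such moves. Let $\omega_X=1$ if $X$ is good for
$v$ and all moves in $X$ are admissible, and let $\omega_X=0$ otherwise. Put
$d_X=\prod_{x\in X}d_x$. Given $H_0$ and $v$, at a regular site
Eq.\ (\ref{reg}) implies
\begin{equation}
\label{adm}
{\rm Prob}\{\mbox{admissible}\}\le C\epsilon\eta\rho_x,\qquad
\mathbb{E}\bigl[|d_x|\,\one(\mbox{admissible})\bigr]\ge\frac{\epsilon\eta}{2L^2}.
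\end{equation}
The first bound and Eq.\ (\ref{mom}) give
\begin{equation}
\label{om}
\sum_X\av{\omega_X}\le C(\epsilon N\eta)^j .
\end{equation}

If $\omega_X=1$, then $|d_xG_{xx}|\le\alpha\le0.1$ for $x\in X$. For a pair, in
addition, $|d_yG_{xy}^2|\le\alpha L^2\rho_x\le0.1|G_{xx}|$. By Eq.\ (\ref{R1}),
moves inside $X$ thus change $|G_{xx}|$ by at most a factor of two. Together with
the lower bounds on $|d_x|$ and $|G_{xx}|$, this gives
\begin{equation}
\label{cor}
c\le|d_xG_{xx}(v^Y)|\le1\qquad(x\in X,\ Y\subset X).
\end{equation}
Let $B$ be any matrix-valued function of two potentials and of $H_0$, and put
$B^Y=B(v^{(\sigma\setminus X)\cup Y},v^Y)$. We claim that
\begin{equation}
\label{tr}
\sum_X\sum_{Y\subset X}\av{\omega_X|d_X|\,|B^Y[X]|^2}
\le C(\epsilon\eta)^j\av{\|B(v^\sigma,v)\|^2}.
\end{equation}
In each term, bound $\omega_X$ by the indicator of Eq.\ (\ref{cor}) for that $Y$,
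and exchange $v$ with $v'$ on $Y$. This reduces the term to the case
$Y=\emptyset$. Now neither $G(v)$ nor $B^\emptyset$ depends on $v'_x$ for
$x\in X$. Integrating $|d_x|$ with the density (\ref{mv}) over the range
(\ref{cor}) gives at most $2\epsilon\eta\ln(1/c)$ for each site. Finally,
$\av{|B^\emptyset[X]|^2}\le4\av{|B(v^\sigma,v)[X]|^2}$, because $\sigma$ misses
$X$ with probability at least $1/4$. This proves Eq.\ (\ref{tr}).

We use it for the following choices of $B(v^\sigma,v)$. By Eqs.\ (\ref{mom}) and
(\ref{stab}),
\begin{equation}
\label{three}
\av{\|B\|^2}\le\frac{CN}{\eta}\times
\begin{cases}
1,&B=G(v^\sigma)\mbox{ or }G(v),\\
\epsilon,&B=G(v^\sigma)-G(v),\\
1/M,&B=G(v^\sigma)\mbox{ taken at }z_1\mbox{ or }z_2.
\end{cases}
\end{equation}

(iv) {\em Differences of $F$.} Let $D=D_X^\sigma F(z)$, and let $G^Y$ be the
resolvent at $z$ for the potential $v^{(\sigma\setminus X)\cup Y}$. A change of
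the potential on $X$ multiplies $\det(H-z)$ by a determinant of size $j$.
Evaluating it with Eq.\ (\ref{R1}), we obtain
\begin{equation}
\label{eD}
\begin{array}{lll}
e^{D}=1+d_xG^\emptyset_{xx},&e^{-D}=1-d_xG^{X}_{xx}&(j=1),\\[3pt]
e^{D}=1-d_xd_yG^{\{x\}}_{xy}G^{\{y\}}_{xy},\quad&
e^{-D}=1+d_xd_yG^{\emptyset}_{xy}G^{X}_{xy}\quad&(j=2).
\end{array}
\end{equation}
The second line uses $G_{xy}=G_{yx}$. By interlacing, raising one site energy
increases $\im F$ by an amount between $0$ and $\pi$. Hence $|\im D|\le\pi$ in
both cases. We also have the elementary inequality
\begin{equation}
\label{el}
|\zeta|\le C\bigl(|e^\zeta-1|+|e^{-\zeta}-1|\bigr)\qquad(|\im\zeta|\le\pi+1).
\end{equation}

Put $D^\sigma=D^\sigma_XF(z_0)$. If $\omega_X=1$, the bounds of step (iii) give
$|e^{D^\emptyset}-1|\le0.1$. Therefore
$\frac12|d_X|\,|G[X]|^j\le|D^\emptyset|\le1$. Now use Eqs.\ (\ref{adm}) and
(\ref{mass}), and for $j=1$ also $|G_{xx}|\ge\eta|G_{xx}|^2$. The result is
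\begin{equation}
\label{main}
\sum_X\av{\omega_X|D^\emptyset|}\ge c\,\epsilon^jN\eta .
\end{equation}

(v) {\em Errors.} The difference $D_X^\sigma f-D^\emptyset$ consists of
$D^\sigma-D^\emptyset$ and of the terms at $z_1,z_2$. Since $|D^\emptyset|\le1$,
Eq.\ (\ref{el}) gives
$|D^\sigma-D^\emptyset|\le C\sum_\pm|e^{\pm D^\sigma}-e^{\pm D^\emptyset}|$. To
the terms at $z_1,z_2$ we apply Eq.\ (\ref{el}) directly. Then we substitute
Eq.\ (\ref{eD}).

For $j=2$, every resulting term is at most $C|d_X|$ times a product of two factors
$|B^Y[X]|$. Either the two factors come from the first and second lines of
Eq.\ (\ref{three}), or both come from the third line. By the Cauchy--Schwarz
inequality and Eq.\ (\ref{tr}), the weighted sum of these terms is at most
$C\epsilon^2N\eta\,(\epsilon^{1/2}+M^{-1})$.

For $j=1$, every term is at most $C|d_x||B^Y_{xx}|$, with $B$ from the second or
third line. Here $\omega_X=1$ implies $|d_x|\le\alpha L\eta\le\eta$, so
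$\sum_X\av{\omega_X|d_X|}\le C\epsilon N\eta^2$ by Eq.\ (\ref{om}). The same two
inequalities bound the weighted sum by
$C\epsilon N\eta\,(\epsilon^{1/2}+M^{-1/2})$.

No constant so far depends on $\epsilon$ or $M$. Choose $\epsilon$ small and $M$
large, so that the errors are less than half of the right side of
Eq.\ (\ref{main}). Then
$\sum_X\av{\omega_X|\Es D_X^\sigma f|}\ge c\epsilon^jN\eta$. By
Eqs.\ (\ref{Bes}) and (\ref{om}) and the Cauchy--Schwarz inequality,
\[
\Var f\ge c\,\frac{(\epsilon^jN\eta)^2}{(\epsilon N\eta)^j}
=c\,\epsilon^j(N\eta)^{2-j}\ge c\,\epsilon^2 .
\]
This proves Lemma 1.\done

\medskip
We turn to Theorem 2. In the gas picture a gap is opened by an external field
that repels the levels from $E$. We put such a field into the distribution of $v$.
We then show that, while a level remains near $E$, the energy in this field can be
lowered by changing a bounded number of site energies. Fix $s\ge2$ and put
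\[
\kappa=10^{-3}/s,\quad k=\lceil(8000/\kappa)^2\rceil,\quad
q=\lceil20000/\kappa\rceil^2,\quad R=q^{qk},\quad t=R^5,\quad\theta=K^2t^4 .
\]
Thus $\ln t\le Cs^4\ln s$. From now on $B_X$ is the principal submatrix of $B$ on
$X$, and $J$ is the matrix with all entries equal to one. Inequalities between
matrices refer to quadratic forms.

\medskip
{\bf Lemma 2.} {\em Let $g,h$ be complex symmetric $R\times R$ matrices with
$\im g\ge J/2s$. Suppose that $h_{aa}=ir_a$ with $1/2t\le r_a\le200$, and that
$|h_{ab}|\le1/R$ for $a\ne b$. Then there are a nonempty set $X$ of at most $k$
indices and a number $w_0\in[1/t,2t]$ with two properties. First,
$\im h_X\ge1/2t$. Second, for every diagonal matrix $w$ with entries in
$[w_0,2w_0]$, at least one choice of the sign gives}
\begin{equation}
\label{gain}
|\det(1\pm wg_X)|\ge e\,|\det(1\pm wh_X)| .
\end{equation}

Again we derive the theorem first. By conditioning, we may take $H_0$ fixed. Put
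$z_s=E+is/N$ and $z_t=E+it/N$. The symbols $G,\rho_x,m$ now refer to $z_t$. With
$\ell_j=N(\lambda_j-E)$, define
\[
\Phi(v)=\ln\left|\frac{\det(H-z_s)}{\det(H-z_t)}\right|
=-\frac12\sum_j\ln\frac{\ell_j^2+t^2}{\ell_j^2+s^2}
=-N\int_{s/N}^{t/N}m(E+i\eta)\,d\eta .
\]
The last form gives $\av\Phi\ge-\pi t$. The middle one, with $\ln y\ge1-1/y$,
gives $\Phi\le-tm/4$. Let $\mathbb P$ be the law of $v$, with density
$p(v)=\prod_xp_x(v_x)$, and let
$\mathbb Q=e^{\theta\Phi}\mathbb P/\av{e^{\theta\Phi}}$. By Jensen's inequality,
\begin{equation}
\label{Q}
\mathbb Q\le e^{\theta(\Phi+\pi t)}\,\mathbb P\le e^{\pi\theta t}\,\mathbb P .
\end{equation}
It suffices to show that the gap has $\mathbb Q$-probability at least $1/2$. Its
$\mathbb P$-probability is then at least $\frac12\exp(-\pi K^2t^5)$, which implies
Eq.\ (\ref{T2}).

Put $U=2\sqrt{\theta t}$, and call $v$ typical if
\begin{equation}
\label{typ}
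\Phi(v)\ge-2\pi t,\qquad\frac1N\sum_x\rho_x\one\bigl(u_x(v_x)>U\bigr)\le\frac1{8t}.
\end{equation}
The first condition implies $m\le8\pi$. The left side of the second has
$\mathbb P$-mean at most $\pi e^{-U^2}$, by Eq.\ (\ref{W}). So Eq.\ (\ref{Q})
gives
\[
\mathbb Q\{v\mbox{ not typical}\}\le e^{-\pi\theta t}+8\pi t\,e^{(\pi-4)\theta t}
<1/4 .
\]

Next we show that changes which raise $\Phi$ are rare under $\mathbb Q$. We use
Minami's inequality in the form proved by Graf and Vaghi \cite{GV}. If $\Gamma$
is a $j\times j$ matrix with $\im\Gamma>0$, then
\begin{equation}
\label{GV}
\int_{\mathbb R^j}\det\im\bigl[({\rm diag}(v)-\Gamma)^{-1}\bigr]\,dv\le\pi^j .
\end{equation}
By the Schur complement formula, $G_X=({\rm diag}(v_X)-\Gamma)^{-1}$ with such a
$\Gamma$, which does not depend on $v_X=(v_x)_{x\in X}$. For $v'$ equal to $v$
outside a nonempty set $X$, put
\begin{eqnarray*}
W_X(v,v')&=&N^{-|X|}\,\det\im G_X(v)\,\det\im G_X(v')\,
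\min\Bigl(1,\frac{p(v')}{p(v)}\Bigr),\\
{\cal W}(v)&=&\sum_X\int W_X(v,v')\,\one\bigl(\Phi(v')\ge\Phi(v)+1\bigr)\,dv'_X .
\end{eqnarray*}
The function $p(v)W_X(v,v')$ is symmetric in $v,v'$. In the $\mathbb Q$-integral
of $\cal W$ over typical $v$, we have
$e^{\theta\Phi(v)}\le e^{-\theta}e^{\theta\Phi(v')}$ and $m(v')\le8\pi$. Exchange
$v$ with $v'$, and apply Eq.\ (\ref{GV}) and Hadamard's inequality
$\det\im G_X\le\prod_{x\in X}\rho_x$. Since
$\sum_X\prod_{x\in X}(\pi\rho_x/N)\le e^{\pi m}$, we obtain
\begin{equation}
\label{up}
\int_{\rm typical}{\cal W}\,d\mathbb Q\le e^{8\pi^2-\theta}.
\end{equation}
We will show that every typical $v$ with a level in $[E-s/N,E+s/N]$ satisfies
\begin{equation}
\label{low}
{\cal W}(v)\ge e^{-\theta/2}.
\end{equation}
By Eq.\ (\ref{up}), these $v$ then have $\mathbb Q$-probability less than $1/4$,
which finishes the proof.

Fix such a $v$, and let $\psi$ be a real unit eigenvector for such a level. Put
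$\phi=\sqrt N\psi$. Keeping only this level in the spectral decomposition gives
\[
\im G(z_s)\ge\phi\phi^T/2s,\qquad\rho_x\ge\phi_x^2/2t .
\]
Let $\Omega$ be the set of sites where $\phi_x^2\ge1/4$, $\rho_x\le200\phi_x^2$
and $u_x(v_x)\le U$. Each condition removes sites of total weight
$\sum\psi_x^2\le1/4$. For the first this is immediate, for the second it follows
from $m\le8\pi$, and for the third from Eq.\ (\ref{typ}). So $\Omega$ has weight
at least $1/4$.

Draw sites $x_1,\ldots,x_R$ independently from $\Omega$, with probabilities
proportional to $\psi_x^2$. With $A_x=\re G_{xx}/\phi_x^2$, define
\[
g_{ab}=\frac{G_{x_ax_b}(z_s)}{\phi_{x_a}\phi_{x_b}}-\delta_{ab}A_{x_a},\qquad
h_{ab}=\frac{G_{x_ax_b}(z_t)}{\phi_{x_a}\phi_{x_b}}-\delta_{ab}A_{x_a}.
\]
For $a\neq b$, the mean of $|h_{ab}|^2$ is at most
$16\|G\|^2/N^2=16m/t\le128\pi/t$. Hence all these entries have modulus at most
$1/R$ with probability at least $1-64\pi R^4/t>1/2$. The other hypotheses of
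Lemma 2 always hold. The indices selected by the lemma correspond to distinct
sites, because $\im h_X$ is nonsingular.

Call a set $X\subset\Omega$ useful if its matrices $g_X,h_X$ satisfy the
conclusion of Lemma 2 and $h_X$ obeys the bounds assumed there. The sample
contains a given $X$ with probability at most $\prod_{x\in X}4R\psi_x^2$.
Therefore
\begin{equation}
\label{use}
\sum_{X\ \rm useful}\ \prod_{x\in X}\psi_x^2\ \ge\ \tfrac12(4R)^{-k}\ \ge\ t^{-k}.
\end{equation}

For a useful $X$, parametrize the change of the potential by
\[
d_x=v_x'-v_x=\frac{w_x}{\phi_x^2\,(1-w_xA_x)},\qquad x\in X,
\]
and regard $d,w,A$ as diagonal matrices. This change multiplies $\det(H-z_t)$ by
$\det(1+dG_X)=\det(1+wh_X)/\det(1-wA)$. The same holds at $z_s$ with $g$ in place
of $h$. It divides $\det\im G_X=|\det G_X|^2\det\im\Gamma$ by
$|\det(1+dG_X)|^2$. Including the Jacobian, we find
\begin{eqnarray*}
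\Phi(v')-\Phi(v)&=&\ln\left|\frac{\det(1+wg_X)}{\det(1+wh_X)}\right|,\\
W_X\,dv'_X&=&\Bigl(\prod_{x\in X}\psi_x^2\Bigr)
\frac{(\det\im h_X)^2}{|\det(1+wh_X)|^2}\,
\min\Bigl(1,\frac{p(v')}{p(v)}\Bigr)\prod_{x\in X}dw_x .
\end{eqnarray*}

Let $\cal B$ be the set of $w\in[w_0,2w_0]^X$ with
$\bigl|1-w_x|A_x|\bigr|\ge0.1$ for all $x$. This condition removes at most
$4w_0/11$ from each interval, so $\cal B$ has volume at least $(2t)^{-k}$. By
Eq.\ (\ref{gain}), the points of ${\cal B}\cup(-{\cal B})$ where
$\Phi(v')\ge\Phi(v)+1$ have at least this volume. At these points
$\det\im h_X\ge(2t)^{-k}$, $|\det(1+wh_X)|\le t^{2k}$ and $|d_x|\le160t$. The
Lipschitz condition gives
\[
\ln\frac{p(v)}{p(v')}\le k\bigl[320KUt+(160Kt)^2\bigr]
\le10^3k\,\theta\,t^{-1/2}\le\theta/4 .
\]
With Eq.\ (\ref{use}) we conclude that
${\cal W}(v)\ge t^{-9k}e^{-\theta/4}\ge e^{-\theta/2}$. This is
Eq.\ (\ref{low}), and Theorem 2 follows.\done

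\medskip
It remains to prove Lemma 2. There are three cases.

(i) Suppose that $|g_{aa}|\ge8r_a$ for some $a$. Take $X=\{a\}$ and $w_0=1/r_a$.
Then $|1+wg_{aa}|\ge7$ and $|1+wh_{aa}|\le\sqrt5$, which gives
Eq.\ (\ref{gain}).

In the remaining cases $|g_{aa}|\le1600$ and $r_a\ge\im g_{aa}/8\ge1/16s$ for all
$a$. Hence $\im h_X\ge1/16s-k/R\ge1/2t$ whenever $|X|\le k$.

(ii) Suppose that $|g_{ab}|\ge6400$ for some $a\ne b$. Take $X=\{a,b\}$ and
$w_0=1/1600$. Then $|\det(1+wg_X)|\ge16-9=7$ and $|\det(1+wh_X)|\le2$.

(iii) Otherwise all entries of $g$ lie in a square of side $12800$. Divide it into
$q$ equal squares, each of diameter less than $\kappa$. Colour the pair $\{a,b\}$
by the square that contains $g_{ab}=g_{ba}$. By Ramsey's theorem, with the
standard bound obtained by the argument of Ref.\ \cite{Ram}, every colouring of
the pairs of $q^{qk}$ elements with $q$ colours has a monochromatic set $X$ of $k$
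elements. Let $g_*$ be any off-diagonal entry of $g_X$. Then
\[
g_X=g_*J+\Delta,\qquad\|\Delta\|\le k\kappa+8000\sqrt k\le2k\kappa,\qquad
\|h_X\|\le k/R+200\sqrt k\le2k\kappa .
\]
Applying $\im g_X\ge J/2s$ to the constant vector gives
$\im g_*\ge1/2s-2\kappa\ge0.4/s$.

Take $w_0=20s/k$. The matrices $T=w^{1/2}\Delta w^{1/2}$ and
$T'=w^{1/2}h_Xw^{1/2}$ have norm at most $0.08$. The real vector $\bf a$ with
components $\sqrt{w_a}$ has $|{\bf a}|^2\ge20s$. Hence
$|{\bf a}^T(1\pm T)^{-1}{\bf a}|\ge0.9|{\bf a}|^2\ge18s$, and
\[
|\det(1\pm wg_X)|=|\det(1\pm T)|\,
\bigl|1\pm g_*{\bf a}^T(1\pm T)^{-1}{\bf a}\bigr|\ \ge\ 6\,|\det(1\pm T)| .
\]
Multiply these inequalities for the two signs. Since
$\bigl|\ln|\det(1-T^2)|\bigr|\le2\|T\|^2$, and likewise for $T'$,
\[
\prod_\pm\left|\frac{\det(1\pm wg_X)}{\det(1\pm wh_X)}\right|
\ge36\left|\frac{\det(1-T^2)}{\det(1-T'^2)}\right|\ge36\,e^{-0.03}>e^2 .
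\]
So one of the two signs satisfies Eq.\ (\ref{gain}).\done

\medskip
Neither theorem extends to all Hermitian $H_0$. Take
$(H_0)_{xy}=i\,{\rm sgn}(x-y)$, a lattice form of a chiral ring, and standard
Gaussian $v_x$. The function $\det(H-E+yJ)$ is affine in $y$, and the matrix is
triangular at $y=\pm i$. Averaging these two values gives
\[
\det(H-E)=\cos\Theta(E)\prod_x|v_x-E+i|,\qquad\Theta(E)=\sum_x\arg(v_x-E+i).
\]
Since $\Theta$ increases from $0$ to $\pi N$, we have
$|n(E)-\Theta(E)/\pi|\le1/2$. The terms of $\Theta$ are independent, and their
slopes $[1+(v_x-E)^2]^{-1}$ have mean at least $1/(2+E^2)$. So the density of
states near $E=0$ is positive, whereas
\[
\Var\bigl[n(E')-n(E)\bigr]\le2+2N(E'-E)^2/\pi^2 .
\]
This remains bounded for windows that contain of order $\sqrt N$ levels. By the
law of large numbers, $\Theta(4/N)-\Theta(-4/N)>\pi$ with probability tending to
one. The probability in Eq.\ (\ref{T2}), for $E=0$ and $s=4$, therefore tends to
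zero.

Finally, we state what is not proved here. The theorems do not identify the
critical statistics, and Theorem 1 does not give the GOE coefficient $2/\pi^2$.
Theorem 2 does not cover the box distribution. Its bound is also far smaller than
$\exp(-Cs^2)$, which the relation of Ref.\ \cite{AKL} between the variance and the
tail would associate with Eq.\ (\ref{T1}). The loss of an exponential comes from
Ramsey's theorem alone. We conjecture that the Gaussian lower bound holds under
the assumptions of Theorem 2.

\end{document}
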